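# Testing for intermediate confounding: sharp limits with many covariate strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Recanting-twin effects agree with natural path-specific effects when no individual is subject to intermediate confounding. Vo et al. (2024) proposed to check this condition by testing whether the remainder of their effect decomposition is zero. We determine how far that test can be improved. We work under their identification assumptions, with binary exposure and outcome, categorical confounder and mediator, conditional cell probabilities bounded away from zero, and a baseline covariate with $k$ unstructured levels. In this model the usual $n^{-1/4}$ condition on nuisance estimators requires $k=o(n^{1/2})$, and we show that the exponent $1/2$ cannot be raised for root-$n$ estimation. For testing it can. A test with uniform asymptotic level and the power of the efficient Wald test, at laws where the efficiency bound stays away from zero, exists if and only if $k=o(n^{12/23})$. In a balanced randomized trial the threshold is $n^{10/19}$. We also find the minimax detection boundary, up to constants, for all $n$ and $k$ and for three measures of intermediate confounding. The same theorems cover the test attached to each of the four causal paths.

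## 1 Introduction

Mediation analysis asks how an exposure $A$ acts on an outcome $Y$ through a mediator $M$. When a common cause $Z$ of $M$ and $Y$ is itself affected by $A$, the natural effects along $A\to Z\to Y$ and $A\to Z\to M\to Y$ are not identified (Avin et al., 2005). Díaz (2024) and Vo et al. (2024) replace one counterfactual copy of $Z$ by an independent draw, its recanting twin. This splits the average treatment effect into four identified path-specific effects and a remainder.

The new effects can differ from the natural ones, even in sign (Le et al., 2026; Levis and Bonvini, 2026). Vo et al. show that the two agree if no individual has all three arrows $A\to Z$, $Z\to M$ and $Z\to Y$ active, and they propose to test this hypothesis through the remainder. Their efficient estimator yields a Wald test when the nuisance functions are estimated faster than $n^{-1/4}$. If the baseline covariates form $k$ strata with no further structure, this means $k=o(n^{1/2})$. The condition is restrictive: their application has more than a dozen mostly categorical covariates, while $\sqrt n$ is below 200.

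Two lines of work come closest to our question. Zeng et al. (2024) show that, with $k$ strata, the minimax error for the average treatment effect is $n^{-1/2}+k/n$ up to logarithms. Canonne et al. (2018) find the sample complexity of testing a single conditional independence in total variation; see also Kim et al. (2023). Neither result covers intermediate confounding. The null turns out to be a union of three conditional independences, and the one that holds may change from stratum to stratum. Three separate tests can therefore all correctly reject while the null is true. Union nulls are familiar in mediation, both singly (Miles and Chambaz, 2021) and in large collections (Liu and Lin, 2026). Here, however, a stratum has its own unknown nuisance parameters and may hold only a few observations.

This paper makes three contributions, all for categorical variables with conditional cell probabilities bounded away from zero. First, we describe exactly which observed laws are compatible with no intermediate confounding. Second, we find the smallest departure from this null that any test can detect. Measured by the remainder, it has order
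$$
1\wedge\Big\{n^{-1/2}+\frac{k^{11/12}(k\wedge n)^{1/24}}{n}\Big\}.
$$
Third, we show that the power of the efficient Wald test can be kept exactly when $k=o(n^{12/23})$, although root-$n$ estimation is impossible once $k$ exceeds $n^{1/2}$ by a power of $n$. The results hold for any number $r$ of arrows with distinct heads, with exponents that depend on $r$. For $r=1$ and total variation separation, they recover the rate of Canonne et al.

Section 2 sets out the model and Section 3 derives the testable content of the null. Section 4 states the limits of testing, and Section 5 constructs tests that reach them. Section 6 explains the exponents through an example, and Section 7 discusses what remains open. Proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $(W,A,Z,M,Y)$. The variables $A$ and $Y$ are binary, $Z$ and $M$ are categorical, and $W\in\{1,\dots,k\}$. A structural causal model generates each variable from the earlier ones and an error, and so defines counterfactuals $Z(a)$, $M(a,z)$ and $Y(a,z,m)$. We use two consequences of the identification assumptions in Section 4.1 of Vo et al.

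**C1.** Given $W$, each of these counterfactuals has the law of the corresponding observed variable conditional on the indexing values.

**C2.** For every choice of indices, $Z(a'')$, $M(a',z')$ and $Y(a,z,m)$ are mutually independent given $W$.

A model with independent errors satisfies all of their assumptions.

**Definition 1 (Individual-level null).** An arrow is *active* for an individual if the counterfactual value of its head differs at two index settings that differ only in its tail. For a set $\mathcal E$ of arrows, the null $H(\mathcal E)$ states that, almost surely, some arrow in $\mathcal E$ is inactive.

For $\mathcal E=\{A\to Z,\ Z\to M,\ Z\to Y\}$ this is the hypothesis of no intermediate confounding in Definition 5 of Vo et al., read at both exposure levels as in their proofs. When $\mathcal E$ consists of the arrows of a path, it is a path-specific version of the sharper null of Miles (2023).

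### 2.1 The statistical model

It costs nothing to replace $(A,Z,M,Y)$ by $V=(V_1,\dots,V_J)$, where $V_j\in\{0,\dots,d_j-1\}$ and $d_j\ge2$. Write $p_w=P(W=w)$, and let $Q_w$ be the law of $V$ given $W=w$. Fix
$$0<\eta<\prod_j\{2(d_j-1)\}^{-1},$$
and let $\mathcal Q$ be the set of laws of $V$ with every cell probability at least $\eta$. The model $\mathcal P_k$ allows arbitrary $p_1,\dots,p_k$ and arbitrary $Q_1,\dots,Q_k\in\mathcal Q$.

A *history* for $V_j$ is a value $h$ of $V_{<j}=(V_1,\dots,V_{j-1})$. We write $Q(v\mid h)$ for the probability that $V_j=v$ given $h$. A *contrast* of the arrow $e=(V_i\to V_j)$, $i<j$, is a difference $Q(v\mid h)-Q(v\mid h')$ in which $h$ and $h'$ differ only in coordinate $i$. Let $\tau_e(Q)$ be the largest absolute contrast of $e$.

Throughout, $\mathcal E$ is a set of $r\ge1$ arrows with distinct heads, and
$$
D(Q)=\prod_{e\in\mathcal E}\tau_e(Q),\qquad \kappa(P)=\sum_wp_wD(Q_w),\qquad \mathcal H_k=\{P\in\mathcal P_k:\kappa(P)=0\}.
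$$

The *binary submodel* is obtained by drawing a binary vector $B$, and then setting $V_j=0$ if $B_j=0$ and drawing $V_j$ uniformly from its other levels if $B_j=1$. This map is linear in the law of $B$ and preserves every $\tau_e$. It sends laws near the uniform law into the interior of $\mathcal Q$.

### 2.2 The estimands

We consider parameters $\psi(P)=\sum_wp_wf(Q_w)$ with two properties.

**E1.** The function $f$ is a polynomial in the conditional probabilities $Q(v\mid h)$ of $V_2,\dots,V_J$, and $f(Q)=0$ whenever $D(Q)=0$.

**E2.** Within the binary submodel, $f$ has a nonzero gradient at some law with $D(Q)=0$.

All five terms of the recanting-twin decomposition are of this kind. Within a stratum, let $\pi_a(z)$, $g_a(m\mid z)$ and $\mu_a(z,m)$ be the conditional law of $Z$, the conditional law of $M$ and the conditional mean of $Y$ under $A=a$. The identification formulas of Vo et al. give the following, with sums over all indices.

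| Parameter | $f$ | $\mathcal E$ |
|---|---|---|
| $\psi_{P_1}$ | $\sum\pi_1(z)g_1(m\mid z)\{\mu_1(z,m)-\mu_0(z,m)\}$ | $A\to Y$ |
| $\psi_{P_2}$ | $\sum\{\pi_1(z)-\pi_0(z)\}\pi_1(z')g_1(m\mid z')\mu_0(z,m)$ | $A\to Z\to Y$ |
| $\psi_{P_3}$ | $\sum\pi_0(z)\{\pi_1(z')-\pi_0(z')\}g_1(m\mid z')\mu_0(z,m)$ | $A\to Z\to M\to Y$ |
| $\psi_{P_4}$ | $\sum\pi_0(z)\{g_1(m\mid z)-g_0(m\mid z)\}\mu_0(z,m)$ | $A\to M\to Y$ |

The remainder $\psi_{P_2\vee P_3}$ goes with the three arrows of intermediate confounding. It is a difference of covariances over $Z$, with
$$
f=\tfrac12\sum_{z,z',m}\{\pi_1(z)\pi_1(z')-\pi_0(z)\pi_0(z')\}\{g_1(m\mid z)-g_1(m\mid z')\}\{\mu_0(z,m)-\mu_0(z',m)\}.\tag{1}
$$

Property E1 can be read from these formulas. For E2, take a binary law in which nothing depends on $A$, with $\pi(1)\ne1/2$, $g(1\mid1)\ne g(1\mid0)$ and $\mu(z,m)=(1+zm)/3$. Differentiate in $\mu_1(1,1)$ for $P_1$, in $g_1(1\mid1)$ for $P_4$, and in $\pi_1(1)$ for the other three.

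Let $\dot f_Q(v)$ be the derivative of $f\{(1-t)Q+t\delta_v\}$ at $t=0$. The efficient influence function of $\psi$ and its variance are
$$\phi=f(Q_W)-\psi+\dot f_{Q_W}(V),\qquad \sigma^2(P)=E\phi^2.$$
Constants $c,C>0$, and those implied by $\asymp$, may depend on $\eta$, the $d_j$, $\mathcal E$, $f$ and the error probabilities. They never depend on $n$, $k$ or $P$.

## 3 Testable implications of no intermediate confounding

Definition 1 concerns individuals, so we first translate it into a statement about the observed law.

**Theorem 1 (Testable content).** *Let $V=(A,Z,M,Y)$ and $P\in\mathcal P_k$. In every structural model that satisfies C1 and C2 and generates $P$, the proportion of individuals with all arrows of $\mathcal E$ active is at least $\kappa(P)$. In some model with independent errors that generates $P$, this proportion is at most $\kappa(P)\prod_j(d_j-1)$, where $j$ ranges over the heads of the arrows.*

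*In particular, $P$ is compatible with $H(\mathcal E)$ if and only if $P\in\mathcal H_k$. For binary variables, $\kappa(P)$ is the sharp lower bound on the proportion.*

Thus no intermediate confounding restricts the data in exactly one way. In each stratum, at least one of
$$Z\perp\!\!\!\perp A,\qquad M\perp\!\!\!\perp Z\mid A,\qquad Y\perp\!\!\!\perp Z\mid(A,M)$$
must hold.

Two remarks follow. First, a zero remainder does not imply the null. If $Z$ is binary and $\pi_1(1)=1-\pi_0(1)$, then (1) vanishes however strong the three arrows are.

Second, the null does not imply $\psi_{P_2}\psi_{P_3}=0$, the other criterion stated in Lemma 1 of the arXiv version of Vo et al. Take binary variables and two equally likely strata, both with $\pi_a(1)=(1+a)/3$. In the first, let $M$ be a fair coin and $\mu_a(z,m)=(1+z)/3$. In the second, let $g_a(1\mid z)=(1+z)/3$ and $\mu_a(z,m)=(1+m)/3$. Then $\kappa=0$, but $\psi_{P_2}=1/18$ and $\psi_{P_3}=1/54$. That criterion is valid only within a stratum.

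## 4 Limits of testing with many covariate strata

### 4.1 Detection boundaries

We measure departure from the null in three ways: by $|\psi|$, by $\kappa$, and by the total variation distance $\rho(P)$ from $P$ to the laws with positive conditional cell probabilities and $\kappa=0$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a measure $\Delta$, the *detection boundary* $\epsilon^*(\Delta)$ is the infimum of those $\epsilon$ for which some test has level $\alpha$ on $\mathcal H_k$ and power at least $1-\beta$ at every $P\in\mathcal P_k$ with $\Delta(P)\ge\epsilon$. Put
$$
s=4r,\qquad b_{n,k}=\frac{k^{1-1/s}(k\wedge n)^{1/(2s)}}{n}.
$$

**Theorem 2 (Detection boundaries).** *Under E1 and E2, for all $n,k\ge1$,*
$$
\begin{aligned}
\epsilon^*(|\psi|)&\asymp1\wedge\{n^{-1/2}+b_{n,k}\},\\
\epsilon^*(\kappa)&\asymp1\wedge\{k^{1/4}n^{-1/2}+b_{n,k}\},\\
\epsilon^*(\rho)&\asymp1\wedge\{k^{1/2-1/(4r)}n^{-1/2}+b_{n,k}\}.
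\end{aligned}
$$

The first rate is the same for every estimand that satisfies E1 and E2. Redesigning the twins within this class cannot improve it.

### 4.2 The power of the Wald test

Let $z$ be the $1-\alpha/2$ standard normal quantile, and put $\Pi(x)=\Phi(x-z)+\Phi(-x-z)$. When the nuisance functions are known, the efficient Wald test has asymptotic power $\Pi(\sqrt n\psi/\sigma)$.

**Definition 2 (Wald power).** Given $k=k_n$, a sequence of tests $\varphi_n$ *has the Wald power* if $\limsup_n\sup_{P\in\mathcal H_k}E_P\varphi_n\le\alpha$ and, for every $\sigma_0>0$,
$$
\liminf_n\ \inf_{P\in\mathcal P_k:\ \sigma(P)\ge\sigma_0}\Big[E_P\varphi_n-\Pi\{\sqrt n\,\psi(P)/\sigma(P)\}\Big]\ge0.
$$

**Theorem 3 (Thresholds for testing and estimation).** *Assume E1 and E2.*

*(i) Tests with the Wald power exist if and only if $k=o(n^{s/(2s-1)})$.*

*(ii) If $k\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$, no estimator of $\psi$ is root-$n$ consistent uniformly over $\mathcal P_k$.*

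### 4.3 Randomized exposures

Randomization removes every restriction on $k$ for the average treatment effect. For intermediate confounding it helps only slightly.

**Theorem 4 (Randomized trials).** *Consider the null of no intermediate confounding and $\psi=\psi_{P_2\vee P_3}$. Restrict the model by $P(A=1\mid W)=1/2$. Then Theorems 2 and 3 hold with $r=3$ and with $s=10$ in place of $s=12$.*

The table collects the resulting thresholds. Each property holds if and only if $k$ is of smaller order than the entry.

| Parameter | Wald power is attainable | $\epsilon^*(\lvert\psi\rvert)\to0$ |
|---|---|---|
| $\psi_{P_1}$ | $n^{4/7}$ | $n^{7/6}$ |
| $\psi_{P_2}$, $\psi_{P_4}$ | $n^{8/15}$ | $n^{15/14}$ |
| $\psi_{P_3}$, $\psi_{P_2\vee P_3}$ | $n^{12/23}$ | $n^{23/22}$ |
| $\psi_{P_2\vee P_3}$, balanced trial | $n^{10/19}$ | $n^{19/18}$ |

## 5 Tests that attain the limits

We build an estimator whose bias vanishes under the null, and a second test that rejects whenever this bias could be large. Adding a test of vanishing level to a Wald test is the power enhancement idea of Fan et al. (2015). Let $N_w$ be the number of observations in stratum $w$, and let $\lambda_w=np_w$.

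The *sign test* at level $\alpha$ is computed as follows.

1. In each stratum with $N_w\ge s$, put $\ell=\lfloor N_w/s\rfloor$. In sample order, form $2r$ disjoint blocks of $\ell$ pairs of observations. Give two blocks to each arrow.
2. For a contrast $(v,h,h')$ of an arrow with head $V_j$, score a pair $(V,V')$ by
$$\xi=1\{V_{<j}=h,\ V'_{<j}=h'\}\big(1\{V_j=v\}-1\{V'_j=v\}\big).$$
In each of the arrow's two blocks, add the scores and divide by $\sqrt\ell$.
3. A choice of one contrast per arrow gives statistics $X_1,\dots,X_{2r}$. Let $T_w$ be the average, over all choices, of
$$\Big(1+\min_iX_i^2\Big)\prod_i\operatorname{sign}(X_i),\qquad \operatorname{sign}(0)=0.\tag{2}$$
4. Reject if $T=\sum_wT_w>2\sqrt{k^+/\alpha}$, where $k^+$ is the number of strata used.

Combining a product of signs with a minimum resembles the min-sum rule of iterative decoding. Here it ensures that one absent arrow centres (2) and bounds its variance, however strong the other arrows are.

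Order the strengths $\tau_e(Q_w)$ as $\tau_{w1}\le\dots\le\tau_{wr}$, and define
$$
G_w(x)=x\tau_{w1}^2\prod_{i=2}^r(1\wedge x\tau_{wi}^2),\qquad S=\sum_w(1\wedge\lambda_w)^sG_w(1\vee\lambda_w).
$$

**Lemma 1.** *The sign test has level $\alpha$ on $\mathcal H_k$ for all $n$ and $k$. If $n\ge s$ and $S\ge C\sqrt{(k\wedge n)/\alpha}$, its type II error is at most $C\{(k\wedge n)+S\}/S^2$. Here $C$ does not depend on $\alpha$.*

We turn to the estimator. By E1, $f$ is a linear combination of products of conditional probabilities and contrasts, where each product contains a contrast of every arrow (Appendix A.3). Let $q$ be the largest number of factors in a product.

Given $q$ groups of $\ell$ observations, estimate the $i$th factor of each product from group $i$. Estimate $Q(v\mid h)$ by $1\{V_j=v\}$ at the first observation with history $h$, and a contrast by the difference of two such indicators. Set the factor to zero if a history it needs is missing. Call the resulting estimate of $f$ the kernel $K_\ell$.

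In stratum $w$, take $\ell=\lfloor N_w^{1/4}/q\rfloor$. Let $\hat f_w$ be the average of $K_\ell$ over all ordered selections of $q\ell$ distinct observations, with $\hat f_w=0$ if $\ell=0$. Put $\hat\psi=n^{-1}\sum_wN_w\hat f_w$, and write $\mathbb P_n$ for the sample mean.

**Lemma 2.** *Let $L=\sum_w(1\wedge\lambda_w)D(Q_w)$. Under E1, for every $P\in\mathcal P_k$,*
$$
E\big|\hat\psi-\psi-\mathbb P_n\phi\big|\le\frac{CL}{n}+\frac{C}{\sqrt n}\Big(\frac{k\wedge n}{n}\Big)^{1/4}.
$$

Since $L\le k$, the estimator is efficient when $k=o(n^{1/2})$. Under the null $L=0$, so it is asymptotically linear for every $k=o(n)$.

The two constructions are linked by one inequality. We have $G_w(1\vee\lambda_w)\ge D(Q_w)^2\ge D(Q_w)^s$, so Jensen's inequality gives
$$
S\ge\frac{L^s}{k^{s-1}}=\Big(\frac{L}{n\,b_{n,k}}\Big)^s\sqrt{k\wedge n}.\tag{3}
$$
Either the bias of $\hat\psi$ is $O(b_{n,k})$, or the sign test rejects with high probability.

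## 6 An illustrative example

For intermediate confounding, the sign test discards every stratum with fewer than twelve observations. An example shows why this does not affect the rate.

Take binary variables and $t\in[-4,4]$. Give the cells $(A,Z)=(1,1)$ and $(0,0)$ probabilities $(5+t)/18$ and $(5-t)/18$, and give the other two $4/18$ each. Set
$$
\begin{aligned}
g_1(1\mid1)&=\frac12+\frac{24}{100(5+t)},&\qquad g_1(1\mid0)&=\frac12+\frac{5-t}{100},\\
\mu_0(1,1)&=\frac12+\frac{5+t}{100},&\qquad \mu_0(0,1)&=\frac12+\frac{21}{100(5-t)}.
\end{aligned}
$$
Let $M$ and $Y$ be fair coins after every other history.

All sixteen cell probabilities of this law $Q_t$ are affine in $t$. The arrow $Z\to M$ disappears at $t=\pm1$, the arrow $Z\to Y$ at $t=\pm2$, and the arrow $A\to Z$ at $t=\pm3$. Formula (1) gives
$$
f(Q_t)=-\frac{8t(t^2-1)(t^2-4)(t^2-9)}{10^4(81-t^2)^2(25-t^2)}.
$$

Interlace the six null values of $t$ with seven others. The divided difference on these thirteen points has alternating weights and annihilates polynomials of degree at most eleven. Its normalized negative and positive parts are therefore two priors under which eleven observations from a stratum have exactly the same distribution. The first prior is supported on null laws. Since $f(Q_t)$ is not a polynomial, the seven points can be chosen so that the second has a nonzero mean remainder.

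Canonne et al. (2018) use five $2\times2$ tables in this way for one conditional independence. The next lemma supplies such priors for every set of arrows and every estimand in our class.

**Lemma 3.** *Assume E1 and E2.*

*(i) Some $Q^\circ$ in the interior of $\mathcal Q$ has $D(Q^\circ)=0$ and $\dot f_{Q^\circ}\not\equiv0$.*

*(ii) For every integer $s'\ge1$, there are finitely supported priors $\nu_0,\nu_1$ on $\mathcal Q$ that agree on all polynomials of degree less than $s'$ in the cell probabilities, and satisfy $\int f\,d\nu_0\ne\int f\,d\nu_1$. For $s'=4r$, the prior $\nu_0$ can be supported on $\{D=0\}$.*

## 7 Discussion

With unstructured strata, the exponent in the nuisance condition of Vo et al. is the right one for estimating their parameters. For testing the individual-level nulls it can be raised, and Theorem 3 gives the exact amount. Beyond that threshold no method keeps the Wald power. When $k$ is a large multiple of $n^{23/22}$, every valid test of no intermediate confounding can miss a remainder of constant size.

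These are statements about rates and first-order power. We have not optimized the constants, and $\hat\psi$ is designed for its proof rather than for routine use. We have also kept the numbers of levels of $Z$ and $M$ fixed and treated $W$ as unstructured. Smooth continuous covariates raise a further difficulty, because the absent arrow can change inside a smoothing window. The detection boundaries in that setting are not settled here.

## Appendix A Proofs

### A.1 Testable content of the null (Theorem 1)

Condition on $W=w$. For each arrow choose a contrast $(v,h,h')$ that attains $\tau_e(Q_w)$, and put $\zeta_e=1\{V_j(h)=v\}-1\{V_j(h')=v\}$. Expand $\prod_e\zeta_e$. The heads are distinct, so each term involves at most one counterfactual of each variable. By C2 and then C1,
$$\Big|E\Big(\prod_e\zeta_e\,\Big|\,W=w\Big)\Big|=\prod_e|E(\zeta_e\mid W=w)|=D(Q_w).$$
The variable $|\prod_e\zeta_e|$ is at most the indicator that all arrows are active. This proves the lower bound.

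For the converse, take $e=(V_i\to V_j)$, and group the histories of $V_j$ into classes that agree outside coordinate $i$. For a class $\mathcal C$, put $m_{\mathcal C}(v)=\min_{h\in\mathcal C}Q_w(v\mid h)$ and $t_{\mathcal C}=\sum_vm_{\mathcal C}(v)$. If $h_0\in\mathcal C$ minimizes $Q_w(0\mid h)$, then
$$1-t_{\mathcal C}=\sum_{v\ne0}\{Q_w(v\mid h_0)-m_{\mathcal C}(v)\}\le(d_j-1)\tau_e(Q_w).$$

Use independent uniform errors $U_j$. On $\{U_j\le t_{\mathcal C}\}$, generate one value from $m_{\mathcal C}/t_{\mathcal C}$ and use it for every $h\in\mathcal C$. Otherwise generate $V_j(h)$ from the normalized residual $Q_w(\cdot\mid h)-m_{\mathcal C}$. Generate the variables that are not heads from their conditional laws. This model produces $P$, and $e$ is inactive when $U_j\le\min_{\mathcal C}t_{\mathcal C}$. Independence of the errors gives the upper bound. ∎

We also record that
$$\rho(P)\asymp\sum_wp_w\tau_{w1}.\tag{4}$$
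For the upper bound, take the weakest arrow in each stratum, and replace the conditional law of its head by the one with the tail set to zero. This changes $Q_w$ by at most $C\tau_{w1}$ in total variation.

For the lower bound, the quantity $Q(h,v)Q(h')-Q(h',v)Q(h)$ is 4-Lipschitz in total variation. Hence $\eta^2\tau_{w1}\le4\,\mathrm{TV}(Q_w,Q'_w)$ for any null law $P'$, taking $Q_w'$ uniform if $p_w'=0$. Finally, $\sum_wp_w\mathrm{TV}(Q_w,Q'_w)\le2\,\mathrm{TV}(P,P')$.

### A.2 Level and power of the sign test (Lemma 1)

Let $\mathbf W=(W_1,\dots,W_n)$. Given $\mathbf W$, all blocks are independent.

*Level.* Suppose $\tau_e(Q_w)=0$. A score for $e$ takes values in $\{-1,0,1\}$ and has mean zero, so it is symmetric. The two statistics $X,X'$ of this arrow are then symmetric, with second moments at most one. Expression (2) is odd in $X$, and its square is at most $(1+X^2)(1+X'^2)$. Thus $E(T_w\mid\mathbf W)=0$ and $E(T_w^2\mid\mathbf W)\le4$. Chebyshev's inequality gives the level.

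*The mean of one sign.* Let $X=\ell^{-1/2}\sum_{i\le\ell}\xi_i$, where the scores have mean $d>0$. We claim that
$$E\operatorname{sign}(X)\ge(1\wedge EX)/10.\tag{5}$$
Reversing the signs of all scores shows that $P(X=x)\ge P(X=-x)$ for $x>0$. For every $t$, therefore,
$$E\operatorname{sign}(X)\ge E\sin(t\sqrt\ell X)=\operatorname{Im}\chi^\ell,\qquad \chi=Ee^{it\xi}.$$
Take $t=\frac12\min\{\ell^{-1/2},(\ell d)^{-1}\}$. The real part of $\chi$ lies in $[\cos t,1]$, and its imaginary part is $d\sin t$. Hence $|\chi|^\ell\ge7/8$ and $dt/2\le\arg\chi\le2dt\le1/\ell$. It follows that $\operatorname{Im}\chi^\ell\ge(7/8)\ell dt/4=(7/64)(1\wedge EX)$, which proves (5).

*The mean of $T_w$.* Fix a choice of contrasts. For a statistic $X$ of arrow $e$, put $I_e(u)=E[\operatorname{sign}(X)1\{X^2>u\}]$. The mean of (2) is
$$\prod_eI_e(0)^2+\int_0^\infty\prod_eI_e(u)^2\,du\ \ge0.$$

Now choose contrasts equal to $\tau_e(Q_w)$. Their statistics have means $\bar x_e\ge\eta^2\sqrt\ell\,\tau_e(Q_w)$. By (5), the first term is at least $c\prod_e(1\wedge\bar x_e^2)$. Put $\bar x=\min_e\bar x_e$. If $\bar x\ge4$, Chebyshev's inequality gives $I_e(u)\ge1/2$ for $u\le\bar x^2/4$, so the integral is at least $c\bar x^2$. In either case the mean is at least $c(1\vee\bar x^2)\prod_e(1\wedge\bar x_e^2)$. Since $\ell\ge N_w/(2s)$,
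$$E(T\mid\mathbf W)\ge c\,\Gamma,\qquad \Gamma=\sum_w1\{N_w\ge s\}G_w(N_w).\tag{6}$$

*The variance of $T_w$.* The function $R(x)=\min_i|x_i|\prod_i\operatorname{sign}(x_i)$ is continuous and piecewise equal to some $\pm x_i$. It is therefore 1-Lipschitz in the maximum norm. Expression (2) differs from $R|R|$ by at most one.

Let $R_0=R(EX_1,\dots,EX_{2r})$ and $\zeta=\max_i|X_i-EX_i|$. For every choice of contrasts, $|R_0|\le\sqrt\ell\,\tau_{w1}$ and $E\zeta^4\le C$. Moreover $R|R|$ is within $2|R_0|\zeta+\zeta^2$ of $R_0|R_0|$. Hence
$$\operatorname{Var}(T_w\mid\mathbf W)\le C(1+N_w\tau_{w1}^2).\tag{7}$$

*Averaging over the counts.* We have
$$P\{N_w\ge s\vee(\lambda_w/2)\}\ge c(1\wedge\lambda_w)^s.$$
For $\lambda_w\le1$ this follows from $P(N_w=s)\ge e^{-1}(\lambda_w/s)^s$. For $1<\lambda_w\le2s$ it follows by monotonicity, and for $\lambda_w>2s$ by Chebyshev's inequality. The function $G_w$ is nondecreasing with $G_w(x/2)\ge2^{-r}G_w(x)$. Therefore $E\Gamma\ge cS$.

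Each summand of $\Gamma$ is nondecreasing in $N_w$, with increments at most $s\tau_{w1}^2$. Its variance is thus at most $s^2\lambda_w\tau_{w1}^4$. Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983).

If $\lambda_w\tau_{w1}^2>1$, this quantity equals the $w$th term of $S$. Otherwise it is at most $1\wedge\lambda_w$. Hence $\sum_w\lambda_w\tau_{w1}^2\le(k\wedge n)+S$. With (7) and $k^+\le k\wedge n$, we obtain
$$\operatorname{Var}\Gamma+E\operatorname{Var}(T\mid\mathbf W)\le C\{(k\wedge n)+S\}.$$
Apply Chebyshev's inequality to $\Gamma$ and to $T-E(T\mid\mathbf W)$. By (6), $T\ge cS$ outside an event of probability at most $C\{(k\wedge n)+S\}/S^2$. Under the stated condition on $S$, this exceeds the critical value. ∎

### A.3 Expansion of the estimator (Lemma 2)

Use the $Q(v\mid h)$ with $v\ge1$ as free coordinates. For the head of an arrow $V_i\to V_j$, keep those with $h_i=0$, and replace the others by their contrasts with the corresponding history having $h_i=0$.

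By E1, $f$ vanishes on an open part of the subspace where the contrasts of $e$ are zero, and hence on all of it. Every monomial of $f$ therefore contains a contrast of $e$. Distinct arrows use distinct coordinates, so every monomial is bounded by $D(Q)$. In particular, using (4),
$$|f|\le CD,\qquad |\psi|\le C\kappa\le C'\rho.\tag{8}$$

The estimate of a factor has mean equal to that factor times the probability that the histories it needs occur. That probability is $1-\{1-Q(h)\}^\ell$ for one history. For two it is
$$1-\{1-Q(h)\}^\ell-\{1-Q(h')\}^\ell+\{1-Q(h)-Q(h')\}^\ell.$$
The groups are independent. Uniformly on $\mathcal Q$, the function $f_\ell(Q)=E_QK_\ell$ therefore satisfies
$$|f_\ell-f|\le C(1-\eta)^\ell D,\qquad \max_v|\dot f_{\ell,Q}(v)-\dot f_Q(v)|\le C\ell(1-\eta)^\ell.\tag{9}$$

Given $N_w=N$, the statistic $\hat f_w$ is a U-statistic of order $m=q\ell\le N^{1/4}$, whose symmetrized kernel is bounded by a constant. The linear term of its Hoeffding (1948) decomposition is the stratum average of $\dot f_{\ell,Q_w}$. Let $v_j$ be the variance of the $j$th canonical component. Then $\sum_j\binom mjv_j$ is the variance of the kernel, so the higher terms have variance
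$$\sum_{j\ge2}\binom mj^2\binom Nj^{-1}v_j\le\frac{m^2}{N^2}\sum_{j\ge2}\binom mjv_j\le CN^{-3/2}.$$
Together with (9), this gives
$$\hat f_w=f(Q_w)+\frac1{N_w}\sum_{i:W_i=w}\dot f_{Q_w}(V^{(i)})+B_w+R_w,$$
where $V^{(i)}$ is the $i$th observation and $|B_w|\le CD(Q_w)/N_w$. Given $\mathbf W$, the $R_w$ are independent and centred, with variances at most $CN_w^{-3/2}$. The same bounds hold for nonempty strata with $\ell=0$, by (8) and because $N_w<q^4$.

Multiply by $N_w/n$ and sum. Since $P(N_w\ge1)\le1\wedge\lambda_w$, the $B_w$ contribute at most $CL/n$ in mean absolute value. The $R_w$ contribute a second moment of at most $Cn^{-2}E\sum_wN_w^{1/2}\le Cn^{-2}\{n(k\wedge n)\}^{1/2}$. ∎

### A.4 Upper bounds (Theorems 2 and 3)

#### A.4.1 The detection boundaries

The three measures are bounded, so their boundaries are at most a constant and we may assume $n\ge s$. By Lemma 1, the sign test has the required power once $S/\sqrt{k\wedge n}$ exceeds a large constant. Write $b=b_{n,k}$.

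*Separation by $|\psi|$.* Under the null, Lemma 2 gives $E|\hat\psi|\le C_0n^{-1/2}$. Reject if $|\hat\psi|>2C_0/(\alpha\sqrt n)$, or if the sign test rejects at level $\alpha/2$. This test has level $\alpha$.

Let $t$ be a large constant. If $L\ge tnb$, the sign test has the required power by (3). Otherwise $E|\hat\psi-\psi|\le C(n^{-1/2}+tb)$. Markov's inequality then gives the required power when $|\psi|$ is a large multiple of $n^{-1/2}+b$.

*Separation by $\kappa$ or $\rho$.* By (4), we may replace $\rho$ with $\sum_wp_w\tau_{w1}$. Suppose the measure in question is at least $\epsilon$.

First suppose that strata with $\lambda_w\le1$ contribute at least $\epsilon/2$. Since $D(Q_w)^2\ge\tau_{w1}^s\ge D(Q_w)^s$, Jensen's inequality gives, for either measure,
$$S\ge(n\epsilon/2)^s/k^{s-1}.$$
This suffices when $\epsilon\ge Cb$.

Otherwise strata with $\lambda_w>1$ contribute at least $\epsilon/2$. For $\kappa$, the bound $G_w(\lambda_w)\ge\lambda_wD(Q_w)^2$ and the Cauchy–Schwarz inequality give $S\ge n\epsilon^2/4$. This suffices when $\epsilon\ge Ck^{1/4}n^{-1/2}$.

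For $\rho$, put $x_w=\lambda_w\tau_{w1}^2$. Over these strata, $\sum x_w\ge n\epsilon^2/4$ and $G_w(\lambda_w)\ge x_w\wedge x_w^r$. Split the strata according to whether $x_w>1$, and apply Jensen's inequality to those with $x_w\le1$. This gives
$$S\ge\min\{y,\ y^r/k^{r-1}\},\qquad y=n\epsilon^2/8.$$
It suffices that $y\ge Ck^{1-1/(2r)}$. ∎

#### A.4.2 Sufficiency in Theorem 3(i)

The condition on $k$ says that $a_n=\sqrt n\,b_{n,k}\to0$. It implies $k=o(n)$.

Estimate $\sigma^2$ by plugging in $N_w/n$ and the Euclidean projection onto $\mathcal Q$ of each stratum's empirical law. The functions $f$ and $f^2+E_Q\dot f_Q^2$ are bounded and Lipschitz on $\mathcal Q$. Hence
$$E|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}+Cn^{-1}E\sum_wN_w^{1/2}\le C\sqrt{k/n}.$$
Thus $\hat\sigma-\sigma=O_P\{(k/n)^{1/4}\}$ uniformly. Reject if
$$\sqrt n\,|\hat\psi|>z\hat\sigma+(k/n)^{1/8},\tag{10}$$
or if the sign test rejects at level $a_n$.

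Under the null, Lemma 2 shows that (10) implies $\sqrt n|\mathbb P_n\phi|>z\sigma+n^{-1/8}/2$, outside an event of uniformly vanishing probability. If $\sigma\le n^{-1/4}$, the latter inequality has vanishing probability by Chebyshev's inequality. Otherwise, since $\phi$ is bounded, the Berry–Esseen theorem bounds its probability by $\alpha+Cn^{-1/4}$. This proves the level condition.

Now suppose $\sigma\ge\sigma_0$. If $L\le\sqrt{na_n}$, Lemma 2 gives $\sqrt n(\hat\psi-\psi-\mathbb P_n\phi)=o_P(1)$ uniformly. By the Berry–Esseen theorem, (10) then has probability $\Pi(\sqrt n\psi/\sigma)+o(1)$ uniformly. If $L>\sqrt{na_n}$, then (3) gives $S\ge a_n^{-s/2}\sqrt k$. By Lemma 1, the sign test then rejects with probability tending uniformly to one. ∎

### A.5 Construction of the priors (Lemma 3)

We work in the binary submodel, with coordinates $\theta_h=P(B_j=1\mid B_{<j}=h)$. Write $f=F(\theta)$.

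For (i), E2 says that $\nabla F$ is not identically zero on one of the linear subspaces $\{\tau_e=0\}$. That subspace contains the uniform law. Since $\nabla F$ is polynomial, it is nonzero at points of the subspace arbitrarily close to the uniform law.

For (ii), choose $2r$ distinct points in $(0,1)$ and assign two to each arrow. Let $\Omega_e$ be the quadratic that vanishes at the two points of $e$ and has $\Omega_e(0)=1$. By induction on $j$, we construct probabilities $x_h(t)$ for the values $h$ of $(B_1,\dots,B_j)$, with three properties.

(a) The $x_h$ are affine in $t$, nonconstant and pairwise nonproportional.

(b) On $[0,1]$ they are positive and as close to $2^{-j}$ as desired.

(c) After the conditional probabilities of $B_1,\dots,B_j$ at $t=0$ are substituted, $F$ remains a nonzero polynomial in the others.

For $j=1$, take $1/2\pm\epsilon t$ with $\epsilon>0$ small. Property (c) holds because $F$ is nonzero and does not involve the law of $B_1$.

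To add $B_j$, set
$$x_{h1}=x_h/2+u_h,\qquad x_{h0}=x_h/2-u_h,\qquad u_h(t)=y_hx_h(t)+v_ht.$$
Then $\theta_h(0)=1/2+y_h$. If $V_j$ is not a head, take each $v_h$ small and nonzero. If $V_j$ is the head of $e$, pair the histories $h,h'$ that differ only in its tail, and require
$$u_hx_{h'}-u_{h'}x_h=(y_h-y_{h'})\,x_h(0)x_{h'}(0)\,\Omega_e.\tag{11}$$
This is equivalent to
$$v_hx_{h'}-v_{h'}x_h=(y_h-y_{h'})\,\frac{x_h(0)x_{h'}(0)\Omega_e-x_hx_{h'}}{t}.$$
The right side is affine. By (a), $x_h$ and $x_{h'}$ form a basis of the affine functions. There is thus a unique solution $(v_h,v_{h'})$, and it is linear in $y$.

Choose $y$ small, with distinct coordinates, and outside the proper algebraic set on which (c) would fail. Then $u_h$ is not a multiple of $x_h$. When $V_j$ is not a head, this follows from $v_h\ne0$ and $x_h(0)>0$. When $V_j$ is a head, (11) would otherwise make $x_h$ divide $\Omega_e$. That is impossible, because $x_h$ is nonconstant and has no root in $[0,1]$. Hence $x_{h0}$ and $x_{h1}$ are not proportional. The other parts of (a) and (b) persist when the $u_h$ are small. This completes the induction.

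We obtain an affine family $Q_t\in\mathcal Q$, $t\in[0,1]$. By (11), $\tau_e(Q_t)=0$ at the two roots of $\Omega_e$. The rational function $\tilde f(t)=f(Q_t)$ therefore vanishes at the $2r$ chosen points, while $\tilde f(0)\ne0$ by (c). For $j\ge2$, each $\theta_h(t)$ is a ratio of affine functions with a nonconstant denominator. So $\tilde f$ is bounded as $t\to\infty$. Being nonconstant, it is not a polynomial.

For nodes $0<t_0<\dots<t_{s'}<1$, put $\omega_i=\prod_{l\ne i}(t_i-t_l)^{-1}$. The signed measure $\sum_i\omega_i\delta_{t_i}$ annihilates polynomials of degree less than $s'$. Fix $t_1,\dots,t_{s'}$. If this measure annihilated $\tilde f$ for every $t_0\in(0,t_1)$, then $\tilde f$ would equal its interpolating polynomial at $t_1,\dots,t_{s'}$ on an interval, and so would be a polynomial. Choose $t_0$ for which it does not annihilate $\tilde f$.

The negative and positive parts have equal mass. Normalize them, and map them by $t\mapsto Q_t$ to obtain $\nu_0$ and $\nu_1$. Since $Q_t$ is affine, the required moments agree. For $s'=4r$, the sign of $\omega_i$ is $(-1)^i$. Taking the $2r$ chosen points as the odd-indexed nodes then puts $\nu_0$ on $\{D=0\}$. ∎

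### A.6 Lower bounds (Theorems 2 and 3)

#### A.6.1 Reductions

Use one stratum, and perturb $Q^\circ$ by $tn^{-1/2}$ in a direction in which $f$ has nonzero derivative. For small fixed $t$, we have $|\psi|\ge ctn^{-1/2}$, and the $n$-sample $\chi^2$ divergence is at most $e^{Ct^2}-1$. Hence $\epsilon^*(|\psi|)\ge cn^{-1/2}$.

By (8), lower bounds for $|\psi|$ also apply to $\kappa$ and $\rho$. This proves all the lower bounds of Theorem 2 when $n$ or $k$ is bounded. We now assume that both exceed a large constant.

Let stratum $w$ supply an independent Poisson number of draws from $Q_w$, with mean $\Lambda_w$, where $\Lambda=\sum_w\Lambda_w\ge2n$. In random order, these are independent draws from the law with $p_w=\Lambda_w/\Lambda$. There are at least $n$ of them with probability at least $1-2/n$. Apply a given test to the first $n$, and accept if there are fewer.

Now take two priors on $(\Lambda_w,Q_w)_w$, the first supported on null laws. The average power under the second prior of a level-$\alpha$ test is at most
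$$\alpha+\mathrm{TV}+2/n,\tag{12}$$
where TV is the distance between the two mixture laws of the Poisson data. If strata are independent under both priors and each has $\chi^2$ divergence at most $x$, then $\mathrm{TV}\le(e^{kx}-1)^{1/2}$.

#### A.6.2 The term $b_{n,k}$

We hide the informative strata among null strata of moderate size, as in Canonne et al. (2018). For $0<t\le\eta$, put
$$a=\frac{k\wedge n}{2k},\qquad \lambda=t\min\Big\{\frac nk,\ \Big(\frac{k\wedge n}{k^2}\Big)^{1/(2s)}\Big\}.$$
Then $\lambda\le\eta$ and $k\lambda/n=t(1\wedge b_{n,k})$.

Take $\nu_0,\nu_1$ from Lemma 3 with $s'=s$. Under both priors, stratum $k$ has mean count $2n$ and law $Q^\circ$. Under prior $i$, the other strata are independent. With probability $a$, a stratum has mean count $1$ and law $Q^\circ$. Otherwise it has mean count $\lambda$ and a law drawn from $\nu_i$. Prior 0 is supported on $\mathcal H_k$.

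Let $H$ and $H_i$ be the laws of the data sequence in these two kinds of strata. On sequences of length $N<s$, the laws $H_0$ and $H_1$ agree, by moment matching. On longer sequences,
$$H_i/H\le e(\lambda/\eta)^N\le e(\lambda/\eta)^s.$$
The mixture under prior 0 is at least $aH$. The $\chi^2$ divergence per stratum is therefore at most $C\lambda^{2s}/a\le Ct^{2s}/k$, which gives
$$\mathrm{TV}\le Ct^s.\tag{13}$$

By Chebyshev's inequality, there are at most $n$ strata of the first kind with probability at least $1-2/n$. In that case $\Lambda\le4n$. Under prior 1, $\Lambda\psi$ has mean $\lambda(k-1)(1-a)\int f\,d\nu_1$ and variance at most $Ck\lambda^2$. The integral is nonzero because $\int f\,d\nu_0=0$. So, with prior probability $1-O(1/n+1/k)$,
$$|\psi|\ge ct(1\wedge b_{n,k})\qquad\text{and}\qquad p_k\ge1/2.\tag{14}$$
The constants in (13) and (14) do not depend on $t$. Taking $t$ small in (12) proves $\epsilon^*(|\psi|)\ge c(1\wedge b_{n,k})$.

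#### A.6.3 The remaining terms for $\kappa$ and $\rho$

Give every stratum mean count $\lambda=2n/k$. For small $\vartheta\in\mathbb R^{\mathcal E}$, define a law of the binary vector $B$ by
$$Q_\vartheta(x)=2^{-J}\Big\{1+\sum_{e=(V_i\to V_j)}\vartheta_e(2x_i-1)(2x_j-1)\Big\}.$$
Summing out the variables after $B_j$ removes the terms with later heads. The conditional probability that the head of $e$ equals one is therefore $1/2+\vartheta_e(2x_i-1)/(2d)$, where $d\in(0,2)$ depends on the history. Hence $\tau_e=0$ if $\vartheta_e=0$, and $\tau_e\ge|\vartheta_e|/2$ always.

*The bound for $\kappa$.* Fix all but one coordinate of $\vartheta$ at a small positive constant. Set the last to zero under prior 0, and to $\pm\epsilon$ with independent fair signs under prior 1. Then $\kappa\ge c\epsilon$ under prior 1. The $\chi^2$ divergence per stratum is at most $\cosh(C\lambda\epsilon^2)-1$. With $\epsilon=t(1\wedge k^{1/4}n^{-1/2})$, this is at most $Ct^4/k$. The bound follows from (12).

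*The bound for $\rho$.* Consider the signed measure
$$\omega=\big(\tfrac12\delta_{-\epsilon}-\delta_0+\tfrac12\delta_\epsilon\big)^{\otimes r}.$$
Its positive and negative parts $\omega^\pm$ each have mass $2^{r-1}$, and every atom of $\omega^-$ has a zero coordinate. Draw $\vartheta$ independently across strata, from $\frac12\delta_0+2^{-r}\omega^-$ under prior 0 and from $\frac12\delta_0+2^{-r}\omega^+$ under prior 1.

Prior 0 is null. Under prior 1, all coordinates in a stratum are nonzero with probability $2^{-r}$. By (4), $\rho\ge c\epsilon$ with probability $1-O(1/k)$.

Under $\vartheta=0$, the Poisson likelihood ratios for $\vartheta$ and $\vartheta'$ have inner product $\exp(\lambda\,\vartheta\cdot\vartheta')$. The mixture under prior 0 is at least half the law at $\vartheta=0$. The $\chi^2$ divergence per stratum is thus at most
$$2\cdot4^{-r}\iint e^{\lambda\vartheta\cdot\vartheta'}\,d\omega(\vartheta)\,d\omega(\vartheta')=2\cdot4^{-r}\{\cosh(\lambda\epsilon^2)-1\}^r.$$
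With $\epsilon=t(1\wedge k^{1/2-1/(4r)}n^{-1/2})$, this is at most $Ct^{4r}/k$. Applying (12) completes the proof of Theorem 2. ∎

#### A.6.4 Necessity in Theorem 3(i)

Suppose $k\ge c_0n^{s/(2s-1)}$ along a subsequence. Strata may have probability zero, so we may reduce $k$ until $b_{n,k}\asymp n^{-1/2}$. Use the priors of Section A.6.2.

On the event (14), we have $\sqrt n|\psi|\ge ct$ and
$$0<\tfrac12E_{Q^\circ}\dot f_{Q^\circ}^2\le\sigma^2\le C.$$
The function $\Pi$ is even and increases in $|x|$. It has $\Pi(0)=\alpha$ and $\Pi''(0)>0$. For small $t$, tests with the Wald power would therefore have average power at least $\alpha+ct^2-o(1)$. By (12) and (13), their average power is at most $\alpha+Ct^s+o(1)$. Since $s>2$, a small enough $t$ gives a contradiction. ∎

#### A.6.5 Theorem 3(ii)

We may take $\gamma<1/2$ and $k=\lceil n^{1/2+\gamma}\rceil$. Choose an integer $s'$ with $(1/2+\gamma)\{1-1/(2s')\}>1/2$. Repeat the construction of Section A.6.2 with $s'$ in place of $s$, and fix $t$ so that $\mathrm{TV}\le1/2$. Prior 0 need not be null here.

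Now $a=1/2$ and $2n\le\Lambda\le2n+k$. Under prior $i$, the variable $4n\psi/(k\lambda)$ therefore converges in probability to $\int f\,d\nu_i$. The two limits differ, and $k\lambda/n=tk^{1-1/(2s')}/n$ is of larger order than $n^{-1/2}$. A uniformly root-$n$ consistent estimator would distinguish the priors with vanishing error, contradicting $\mathrm{TV}\le1/2$. ∎

### A.7 Randomized exposures (Theorem 4)

For the arrow $A\to Z$, score single observations by $(2A-1)1\{Z=z\}$. This score lies in $\{-1,0,1\}$ and has mean $\{\pi_1(z)-\pi_0(z)\}/2$; use its negative for the reversed contrast. The six blocks now need $10\ell$ observations. Apart from these facts about the scores, (3) and Sections A.2 and A.4 use only that $s\ge\max(4,2r)$. They therefore apply with $s=10$. Lemma 2 is unchanged.

For the lower bounds, $Q^\circ$ can be taken with a fair exposure, because $f$ does not involve the law of $A$. The same holds for its perturbation in Section A.6.1. The laws $Q_\vartheta$ already have a fair exposure. It remains to replace the family $Q_t$.

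For small $\epsilon>0$, define
$$R_x(1)=\frac12+\frac{\epsilon(1-\epsilon^2)}{1+x},\qquad R_x(0)=\frac12+2\epsilon-\frac{\epsilon(1-\epsilon^2)}{1-x}.$$
Then $R_x(1)-R_x(0)=2\epsilon(x^2-\epsilon^2)/(1-x^2)$. Let $A$ be a fair coin, and set
$$\pi_1(1)=\frac{1+t}2,\qquad \pi_0(1)=\frac{1+t/2}2,\qquad g_1(1\mid z)=R_t(z),\qquad \mu_0(z,1)=R_{t/2}(z).$$
Let $M$ and $Y$ be fair coins after every other history.

The cell probabilities are affine in $t$, and $Q_t\in\mathcal Q$ for $|t|\le3\epsilon$ when $\epsilon$ is small. The null holds at the five points $0,\pm\epsilon,\pm2\epsilon$. By (1),
$$f(Q_t)=-\frac{3t^2}{16}\{R_t(1)-R_t(0)\}\{R_{t/2}(1)-R_{t/2}(0)\}.$$
This function has a pole at $t=1$, so it is not a polynomial. The divided-difference argument of Section A.5, with nodes in $(-3\epsilon,3\epsilon)$, gives the priors of Lemma 3(ii) for every $s'$. For $s'=10$, taking the five null points as the odd-indexed nodes puts $\nu_0$ on the null. Section A.6 now applies with $s=10$. ∎
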